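# Rumor Source Detection beyond Trees: The Power and Limits of Asking "Who Told You?"

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor spreads over a known network under the susceptible-infected (SI) model. A detector looks for its source by asking nodes who told them, and the nodes may lie. Existing guarantees for this problem concern trees, where a truthful answer always points toward the source. We treat graphs with cycles, where it need not. Our starting point is that the answers measure time: along any fixed path, forward transmissions minus backward transmissions approximately equal the difference between the infection times of the endpoints. On lattices, and on all doubling graphs, this lets us find the source among $N$ infected nodes with $O(\log N)$ questions, which is optimal. The same budget locates it within a constant distance even if every lie is permanent, at any level of truthfulness above pure noise. On arbitrary graphs with $n$ nodes and maximum degree $\Delta$, the worst-case budget lies between $\Delta^{\Omega(1)}$ and $\Delta^2n^{o(1)}$. It is therefore subpolynomial if and only if the degree is subpolynomial.

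## I. Introduction

The set of nodes that have heard a rumor often says little about who started it. On a regular tree, the best estimator based on a large snapshot succeeds with probability below 31% [1]. Once the rumor has reached everyone, the snapshot says nothing at all.

Choi, Moon, Woo, Son, Shin and Yi [2] proposed to supplement the snapshot with questions whose answers may be false. Their most effective question is the *direction question*, which asks a node who passed the rumor to it. They analyze it on regular trees. For random graphs and a Facebook graph they give simulations only.

Cycles change the problem. The rumor now travels along a hidden random spanning tree, and a truthful node may point away from the source. One can still trace the chain of transmissions backward, but this costs at least one question per hop, and hence order $\sqrt n$ questions on a fully infected square grid. We determine when the detector can do much better. Our contributions are as follows.

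- ***Directions measure time.*** On any graph, the difference between two infection times can be estimated by questioning a few random nodes on a path between the two nodes (Lemma 1 and Proposition 1). The rumor need not have followed this path, and nobody reports a time.

- ***Doubling graphs.*** On lattices and other doubling graphs, $O(\log N)$ questions find the source. If repeating a question never changes its answer, the same budget finds a node within constant distance of the source (Theorem 1).

- ***General graphs.*** A budget of $\Delta^2\exp(O(\sqrt{\log n\log\log n}))$ suffices on every graph (Theorem 2). A power of $\Delta$ is unavoidable, even if nobody lies (Theorem 3). The hard networks are hierarchies of dense communities.

***Related work.*** Snapshot estimators on trees were introduced by Shah and Zaman [1]; see [3], [4] for confidence sets. Choi et al. [2], [5] study query budgets as a function of the error probability, always on regular trees.

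Emamjomeh-Zadeh, Kempe and Singhal [6] find a target in any graph with $O(\log n)$ noisy queries, provided correct answers point along shortest paths for *known* edge lengths. In the SI model the lengths are random and hidden. The distinction matters: Deligkas, Mertzios and Spirakis [7] show that adversarial answers along nearly shortest paths force linearly many queries, even on a strip of width two. Boczkowski, Feige, Korman and Rodeh [8] study permanent lies on trees, where noise above roughly $1/\sqrt\Delta$ forces a polynomial expected number of queries. Another line of work assumes that nodes report infection times [9]. Lecomte, Ódor and Thiran [10] determine the adaptive complexity of that problem on a path. To our knowledge, no subpolynomial bound for direction questions under SI spreading was known even on the square grid.

We use several earlier ideas. Martingales that count infections are classical in epidemic statistics [11]. Lemma 2(c) is an exponential version of an argument of Aldous [12]. Algorithm 1 combines navigation by nets [13] with a self-correcting walk in the spirit of [14]. Algorithm 2 applies Aldous's random start for local search [15] at many scales. The factor $3/2$ in our lower bound also appears in the recursive search for sinks of cubes [16].

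## II. Model and Preliminaries

### A. Model

***Rumor diffusion.*** Let $G$ be a connected simple graph of maximum degree at most $\Delta$, known to the detector. It has $n$ nodes, except that in Section III it may be infinite. Write $d(x,y)$ for hop distance and $B(x,r)$ for the closed ball of radius $r$.

Each edge has an independent exponential delay of mean one. Let $T(x,y)$ be the least total delay of a path from $x$ to $y$. The unknown source $s$ infects $v$ at time $T(s,v)$. Equivalently, every edge from an infected node to a healthy node transmits at rate one. The *parent* $\pi(v)$ is the neighbor that infected $v$, and $\pi(s)=s$.

The process stops at the time $\theta$ when $N\ge2$ nodes are infected, and the detector sees the infected set $V_N$. We allow $N=n$. Put $f(v)=\min\{T(s,v),\theta\}$. Then
$$|f(x)-f(y)|\le T(x,y),\tag{1}$$
and $f(x)-f(y)=T(x,y)$ whenever $y$ is an ancestor of $x\in V_N$.

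***Querying with untruthful answers.*** One unit of budget buys one question to a node $v\in V_N$. With probability $\gamma\in(0,1]$ the node answers $\pi(v)$. Otherwise it draws an answer from a distribution $\nu_v$ on $v$ and its neighbors. The detector knows $\gamma$ and $\nu_v$. We consider two cases.

- *Fresh answers* are drawn independently for every question.
- *Permanent answers* are drawn independently once per node and then repeated.

On a $\Delta$-regular graph, the direction answers of [2] with truth probability $q>1/\Delta$ are fresh answers with $\nu_v$ uniform on the neighbors and $\gamma=(\Delta q-1)/(\Delta-1)$. We do not need the assumption of [2] that the source always confesses.

Set $\kappa=1$ for fresh answers and $\kappa=\gamma^{-2}$ for permanent ones. The *frozen data* are the delays, together with the answers if these are permanent.

***Goal.*** Given $0<\delta\le1/2$, the detector should succeed with probability at least $1-\delta$ for every source. The probability is over the delays, the answers and the detector's coins. Logarithms are natural unless a base is shown.

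### B. Preliminaries: Directions as a Clock

For a self-avoiding path $P=(v_0,\dots,v_h)$, let $J(P)$ be the number of its edges that transmitted the rumor forward by time $\theta$, minus the number that transmitted it backward.

**Lemma 1.** *For every fixed path $P$, $0<\beta\le1/2$ and $z>0$,*
$$\mathbb P\Big[\,\big|J(P)-\big(f(v_h)-f(v_0)\big)\big|>\beta h+z/\beta\,\Big]\le2e^{-z}.$$

The reason is that $v$ is exposed to a neighbor $u$ for a time $(f(v)-f(u))^+$, during which $u$ transmits at rate one. Forward exposure minus backward exposure is $f(v)-f(u)$, and this telescopes along the path. The proof is in the Appendix.

To estimate $J(P)$, convert an answer of $v$ into the *scores*
$$\sigma(v,u)=\gamma^{-1}\big(\mathbf 1[v\text{ answers }u]-(1-\gamma)\nu_v(u)\big),$$
and put $\sigma(v,u)=0$ for $v\notin V_N$. We have $|\sigma|\le1/\gamma$. Given the delays, $\sigma(v,u)$ has mean $\mathbf 1[v\in V_N,\ \pi(v)=u]$.

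Fix a shortest path $(v_0,\dots,v_h)$ from $x$ to $y$ for each pair of nodes. The estimator $\mathrm{Est}(x,y)$, with parameters $\beta\in(0,1/2]$ and $\eta\in(0,1)$, works as follows. It draws $\lceil 8\gamma^{-2}\beta^{-2}\log(2/\eta)\rceil$ independent uniform edges $v_{i-1}v_i$ of the path and questions their infected endpoints. It returns $h$ times the average of $\sigma(v_i,v_{i-1})-\sigma(v_{i-1},v_i)$. We set $\mathrm{Est}(x,x)=0$.

**Proposition 1.** *Fix $x,y$ and $z>0$. There is an event of probability at least $1-4e^{-z}$, determined by the frozen data, on which the following holds. Conditionally on the frozen data and the past of the search, with probability at least $1-\eta$,*
$$\big|\mathrm{Est}(x,y)-\big(f(y)-f(x)\big)\big|\le3\beta\, d(x,y)+2\kappa z/\beta .\tag{2}$$

On this event we call the pair $(x,y)$ *faithful*. A union bound makes all relevant pairs faithful at once, so the detector may choose them adaptively.

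With fresh answers we can also *look up* a parent: ask $v$ a total of $\lceil2z/\gamma^2\rceil$ times and take the answer with the highest average score. By Hoeffding's inequality, a lookup is wrong with probability at most $\Delta e^{-z}$.

We need three further facts about delays, also proved in the Appendix.

**Lemma 2.** *Fix nodes $x,y$ and $z>0$.*

*(a) With probability at least $1-e^{-z}$, $T(x,y)\le2d(x,y)+2z$.*

*(b) With probability at least $1-2e^{-z}$, every self-avoiding path from $x$ with $h$ edges and total delay $t$ satisfies $h\le8\Delta t+z$.*

*(c) If $G$ is finite and $\rho$ is an independent copy of the metric $T$, then with probability at least $1-e^{-z}$, $T(x,y)\le4\rho(x,y)+2z$.*

## III. Detection on Doubling Graphs

A graph is *$D$-doubling* if, for every real $r>0$, each ball of radius $2r$ is covered by $D$ balls of radius $r$. Examples are lattices, grids and tori of fixed dimension. Such a graph has degree below $D$, and $|B(x,r)|\le(2r)^{\log_2D}$ for $r\ge1$. All constants in this section depend only on $D$.

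### A. Algorithm Based on Nets

Put $a=1/(16D)$, $\varepsilon=a/80$ and $\beta=\varepsilon/6$. Let $\eta$ be a small constant, and let $C_1$ and then $C_2$ be large constants. Given a bound $R\ge2$ on the distance to the source, set
$$t=\lceil C_1\log(R/\delta)\rceil,\qquad z=C_2\log(\kappa R/\delta),\qquad r_0=\lceil24\kappa z/\varepsilon^2\rceil .$$

**Algorithm 1: Zoom$(x,R)$**

1. Set $r\leftarrow r_0$.
2. Repeat the following round $t$ times.
   - Choose a maximal set $Y\subseteq V_N\cap B(x,r)$ whose pairwise distances exceed $\varepsilon r$.
   - Compute $\mathrm{Est}(x,y)$ for each $y\in Y$. Let $y$ attain the minimum, and call the minimum $-g$.
   - Set $x\leftarrow y$ and record this node.
   - If $g\ge ar/2$, set $r\leftarrow2r$. Otherwise set $r\leftarrow\max\{r/2,r_0\}$.
3. Return a node of $V_N$ within $r_0$ hops of more than half of the $t$ recorded nodes, or any node of $V_N$ if there is none.

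***Rationale.*** A large drop in infection time suggests that the source may still be far away, so the radius grows. A small drop means that it is near, so the radius shrinks. Later rounds repair mistakes, so each round needs only a constant success probability. Its cost is $O(\gamma^{-2})$ questions, whatever the radius.

### B. Detection Performance

**Proposition 2.** *Zoom$(x,R)$ asks $O(\gamma^{-2}\log(R/\delta))$ questions. Let $x\in V_N$ depend arbitrarily on the snapshot and on earlier answers. The probability that $d(x,s)\le R$ and the output is more than $2r_0$ hops from $s$ is at most $\delta/(2R)$.*

Iterating this procedure gives our first main result.

**Theorem 1.** *On a $D$-doubling graph, each of the following can be achieved with probability at least $1-\delta$.*

*(i) With fresh answers, the source is found using $O\big(\gamma^{-2}(\log N+\log^2(1/\delta))\big)$ questions.*

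*(ii) With permanent answers, a node within $O\big(\gamma^{-2}\log\frac1{\gamma\delta}\big)$ hops of the source is found using $O\big(\gamma^{-2}\log(N/\delta)\big)$ questions.*

The distance in (ii) does not depend on $N$, and every $\gamma>0$ is allowed.

For fixed $\delta$, the order $\gamma^{-2}\log N$ in (i) is optimal. Take $N=n$, a uniform source, and $\nu_v$ uniform on $v$ and its neighbors. The law of an answer has $\chi^2$-divergence at most $\gamma^2D$ from $\nu_v$, so it carries at most $\gamma^2D$ nats. By Fano's inequality, at least $((1-\delta)\log n-\log2)/(\gamma^2D)$ questions are needed.

## IV. Detection on General Graphs

In this section $G$ is finite, $n\ge16$, and answers are fresh.

### A. Algorithm Based on Recursive Sampling

***Challenges.*** A net may now contain almost every node, so we replace it by a random sample. Hop distance may also exceed travel time by a large factor. The detector therefore simulates its own independent delays and measures distances in the resulting metric $\rho$.

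Let $C$ be a large absolute constant, and set
$$k=\lceil\log_2n\rceil,\quad b=256k,\quad m=\big\lceil e^{\sqrt{\log n\log\log n}}\big\rceil,\quad z=\lceil C\log(n/\delta)\rceil,$$
$$\beta=\frac1{102\Delta b^2},\quad \eta=e^{-z},\quad \ell_j=\frac{4zb^{j+1}}{\beta},\quad \alpha_j=\frac{2-j/k}{16}.$$
Write $W(x,j)=\{u\in V_N:\rho(x,u)\le2\ell_j\}$. The detector calls Descend$(x,k)$ at an arbitrary $x\in V_N$.

**Algorithm 2: Descend$(x,j)$**

*If $j=0$:*

1. Set $y\leftarrow x$.
2. While $\rho(x,y)<\ell_0$, look up $\pi(y)$. If it equals $y$, end the whole search and output $y$. Otherwise set $y\leftarrow\pi(y)$.
3. Return $y$.

*If $j\ge1$:*

1. Draw $mz$ independent uniform samples from $W(x,j)$.
2. Put $\hat g(x)=0$. For each sample $u\ne x$, compute $\hat g(u)=\mathrm{Est}(x,u)+\alpha_j\rho(x,u)+\ell_{j-2}$.
3. Let $y$ minimize $\hat g$ among $x$ and the samples.
4. While $\rho(x,y)<\ell_j$, set $y\leftarrow$ Descend$(y,j-1)$.
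5. Return $y$.

***Rationale.*** Only a $1/m$ fraction of $W(x,j)$ is better than all the samples. After its first recursive call, the search is well inside that fraction. The available volume can shrink by a factor $m$ only $\log n/\log m$ times, which keeps the recursion tree small.

### B. Detection Performance

**Theorem 2.** *On every connected graph with $n$ nodes and maximum degree at most $\Delta$, with probability at least $1-\delta$, Algorithm 2 outputs the source after at most*
$$\gamma^{-2}\,\Delta^2\,\log^2(1/\delta)\,\exp\!\big(O(\sqrt{\log n\log\log n})\big)$$
*questions.*

This also covers hidden, heterogeneous truthfulness, which [2] leaves for future work. Suppose only that each node gives the true answer with probability at least $\gamma$ greater than any other answer. Replace every answer by a plurality vote of $O(\gamma^{-2}z)$ answers and run the algorithm for truthful nodes. The bound gains one factor of $\log(1/\delta)$.

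### C. Necessary Budget

High degree alone does not make detection hard: on a star, one truthful answer suffices. The obstruction is that dense communities can spread a rumor on many different time scales. We first show this in a network with unequal rates.

The network $\mathcal H_k$ has node set $\{0,1\}^k$. A *block of level $j$* consists of the $2^j$ strings with a given prefix of length $k-j$. Two nodes whose smallest common block has level $j$ transmit to each other at rate $256^{k-j}$.

**Proposition 3.** *Let the rumor infect all of $\mathcal H_k$ from a uniform source, and let all answers be truthful. A strategy with $K$ questions puts one of them to the source with probability at most $K2^{-k/6}$.*

Replacing nodes by cliques restores unit rates.

**Theorem 3.** *For all sufficiently large $\Delta$ and all $n>\Delta$, there is a connected graph with $n$ nodes and maximum degree at most $\Delta$ with the following property. When $N=n$, any algorithm that finds every source with probability at least $1/2$ needs $\Omega(\Delta^{1/84})$ questions, even if all answers are truthful.*

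Fix $\gamma$. Let $K^*(n,\Delta)$ be the least budget that gives detection probability $1/2$ on every connected $n$-node graph of maximum degree at most $\Delta<n$, for every source and every $N$. Theorems 2 and 3 give:

**Corollary 1.** *$K^*(n,\Delta)=n^{o(1)}$ if and only if $\Delta=n^{o(1)}$.*

## V. Proofs of Results

### A. Proof of Proposition 1

Let $P$ be the chosen path, with $h\ge1$ edges. Let $\tilde J$ be the mean of $\mathrm{Est}(x,y)$ given the frozen data.

For fresh answers, $\tilde J=J(P)$. For permanent answers, condition on the delays and group the scores by the node that answers. Then $\tilde J-J(P)$ is a sum of at most $2h$ independent centered terms, each confined to an interval of length $2/\gamma$. By Hoeffding's inequality, with probability at least $1-2e^{-z}$,
$$|\tilde J-J(P)|\le2\sqrt{hz}/\gamma\le\beta h+\kappa z/\beta .$$
In both cases, Lemma 1 now shows that
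$$|\tilde J-(f(y)-f(x))|\le2\beta h+2\kappa z/\beta$$
with probability at least $1-4e^{-z}$. This is the required event.

Given the frozen data and the past, the terms averaged by the estimator are independent, lie in $[-2/\gamma,2/\gamma]$, and have mean $\tilde J/h$. Hoeffding's inequality gives $|\mathrm{Est}(x,y)-\tilde J|\le\beta h$ with probability at least $1-\eta$. ∎

### B. Proof of Proposition 2

Doubling gives $|Y|=O(1)$, which proves the bound on the number of questions.

If the initial node is within $R$ hops of $s$, all balls considered lie in the fixed set $U=B(s,R+2^tr_0)$. Require that every pair in $U$ is faithful and satisfies Lemma 2(a), and that Lemma 2(b) holds from every node of $U$. This fails with probability at most $7|U|^2e^{-z}$. Since $\log|U|=O(t+\log\kappa+\log z)$, that probability is at most $\delta/(4R)$ for large $C_2$. Assume these requirements from now on.

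Call a round *good* if all its estimates have error at most $\varepsilon r$. By (2) and the choice of $r_0$, each round is bad with conditional probability at most $|Y|\eta$.

Follow parents from $x$ for $r$ steps, or until $s$ is reached. By Lemma 2(b), a path of $r$ edges has delay at least $(r-z)/(8D)\ge ar$. We therefore reach a node $u\in V_N\cap B(x,r)$ with
$$f(u)\le\max\{0,f(x)-ar\}.$$
Some node of $Y$ is within $\varepsilon r$ hops of $u$. By (1), its value of $f$ is at most $f(u)+2\varepsilon r+2z\le f(u)+3\varepsilon r$. Hence in a good round,
$$f(y)\le f(u)+5\varepsilon r,\qquad f(x)-f(u)-4\varepsilon r\le g\le f(x)+\varepsilon r.\tag{3}$$

Consider the potential
$$\Psi=\max\Big\{r,\ \frac{(8f(x)/a)^2}{r}\Big\}\ge r_0,$$
and write $\Psi'$ for its value after a round. In a good round there are two cases.

*Case $f(x)\ge ar$.* By (3), the radius doubles and $f(y)\le f(x)$. Since $\Psi\ge64r$, we get $\Psi'\le\Psi/2$.

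*Case $f(x)<ar$.* Now $f(u)=0$, so $8f(y)/a\le r/2$.

- If the radius doubles, (3) gives $f(x)\ge ar/4$. Thus $\Psi\ge4r$ and $\Psi'=2r\le\Psi/2$.
- If the radius halves, then $\Psi'=r/2\le\Psi/2$.
- If the radius stays at $r_0$, then $\Psi'=r_0\le\Psi$. We call this round a *hit*. Its recorded node satisfies $d(y,s)\le8Df(y)+z\le r_0$.

In a bad round, $f(y)\le f(x)+3r$ and the radius changes by a factor of at most two. Both $r$ and $8f(x)/a$ are at most $\sqrt{\Psi r}$. Hence $\Psi'\le2^c\Psi$, where $2^c=2(1+24/a)^2$.

Initially $f(x)\le2R+2z$, so $\log_2(\Psi/r_0)\le2\log_2(32R/a)\le t/8$ for large $C_1$. Put $p=1/(8(1+c))$ and choose $\eta$ so that $|Y|\eta\le4^{-1/p}$ always. The probability of at least $pt$ bad rounds is then at most $2^t4^{-t}\le\delta/(4R)$.

Suppose there are fewer than $pt$ bad rounds. Since $\Psi\ge r_0$, at most $t/8+cpt$ good rounds are not hits. So at least $3t/4$ rounds are hits. The source then qualifies in the last step. Every qualifying node is within $r_0$ hops of a node recorded in a hit, and hence within $2r_0$ hops of $s$. ∎

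### C. Proof of Theorem 1

Choose $C_3\ge2$ so that $2r_0\le C_3\kappa\log(\kappa R/\delta)$ for all $R\ge2$. Put
$$R_0=N,\qquad R_{i+1}=C_3\kappa\log(\kappa R_i/\delta).$$
Every infected node is within $R_0$ hops of $s$. Starting from any of them, run Zoom with $R_0,R_1,\dots$, passing each output to the next run. Stop before the first run $i$ for which $R_{i+1}>R_i/2$.

The radii used are at least 4 and decrease geometrically. By Proposition 2, the total failure probability is at most $\delta/4$. Summing over the runs,
$$\sum_i\log(R_i/\delta)\le\sum_i\frac{R_{i+1}}{C_3\kappa}\le2\log(\kappa N/\delta).$$
If any run takes place, then $\kappa\le N$. So the cost is $O(\gamma^{-2}\log(N/\delta))$. The final distance bound $R$ satisfies $R<2C_3\kappa\log(\kappa R/\delta)$, and hence $R=O(\kappa\log(\kappa/\delta))$. This proves (ii).

For (i) we have $R=O(\log(1/\delta))$. Apply Lemma 2(a) between $s$ and each node of $B(s,R)$, and Lemma 2(b) from $s$, with $z$ a large multiple of $\log(1/\delta)$. With probability at least $1-\delta/4$, every infected node in that ball has only $O(\log(1/\delta))$ ancestors. We look them up in turn until we reach $s$. This takes $O(\gamma^{-2}\log^2(1/\delta))$ questions and fails with probability at most $\delta/4$. ∎

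### D. Proof of Theorem 2

With probability at least $1-11n^2e^{-z}$, all pairs are faithful, Lemma 2(b) holds from every node, and for all pairs
$$T\le4\rho+2z,\quad \rho\le4T+2z,\quad \rho\le2d+2z,\quad d\le8\Delta\rho+z.\tag{4}$$
Condition on true and simulated delays with these properties. For a call $(x,j)$, define
$$g(u)=f(u)-f(x)+\alpha_j\rho(x,u).$$

The algorithm performs three kinds of random operation. Each fails with conditional probability at most $ne^{-z}$.

- A *lookup* succeeds if it returns the true parent.
- An *estimate* at level $j$ succeeds if its error is at most $\ell_{j-2}$. Here $d(x,u)\le17\Delta\ell_j$ by (4), so each term on the right of (2) is at most $\ell_{j-2}/2$. Success gives $g\le\hat g\le g+2\ell_{j-2}$.
- A *sampling step* succeeds if at most $|W(x,j)|/m$ nodes of $W(x,j)$ have smaller $g$ than every sample. It fails with probability at most $(1-1/m)^{mz}$.

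We analyze the execution up to the first failure.

*Step 1: progress.* We claim that a call $(x,j)$ that returns $y$ satisfies
$$\ell_j\le\rho(x,y)\le2\ell_j,\qquad g(y)\le0.\tag{5}$$
We also claim that, for $j\ge1$, every value taken by $y$ during the call has $g(y)\le0$.

Let $j=0$. One hop changes $\rho(x,y)$ by at most $2+2z\le\ell_0$. On return,
$$f(x)-f(y)=T(x,y)\ge(\rho(x,y)-2z)/4\ge\alpha_0\rho(x,y).$$
This proves (5). The traced chain has delay at most $9\ell_0$, so the call makes $O(\Delta\ell_0)$ lookups by Lemma 2(b).

Let $j\ge1$. The first value $y_0$ of $y$ has $g(y_0)\le\hat g(y_0)\le0$. If a child call moves $y$ to $y'$, then induction and the triangle inequality give
$$g(y')-g(y)\le-(\alpha_{j-1}-\alpha_j)\rho(y,y')\le-16\ell_{j-2}.\tag{6}$$
So $g(y)$ stays nonpositive. A child starts within $\rho$-distance $\ell_j$ of $x$, and $2\ell_{j-1}\le\ell_j$. Hence its set $W$ is contained in $W(x,j)$, and (5) follows.

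Each completed child lowers $f$ by at least $\ell_{j-1}/16$. By (1) and (4), every child starts at a node with $f(x)-5\ell_j\le f(y)\le f(x)$. A call therefore has at most $80b+1$ children.

*Step 2: shrinking volume.* Let $j\ge2$. Let $(y,j-1)$ be a child of $(x,j)$ other than the first, and let $(w,j-2)$ be a child of $(y,j-1)$. We show that
$$|W(w,j-2)|\le|W(x,j)|/m.\tag{7}$$

Keep $g$ for the function of the call $(x,j)$. By (6), $g(y)\le g(y_0)-16\ell_{j-2}$. Step 1, applied to the child, gives $f(w)-f(y)+\alpha_{j-1}\rho(y,w)\le0$. Thus $g(w)\le g(y)$.

For $u\in W(w,j-2)$, equations (1) and (4) give
$$g(u)\le g(w)+9\ell_{j-2}\le g(y_0)-7\ell_{j-2}.$$
On the other hand, every sample $u'$ of the call $(x,j)$ has
$$g(u')\ge\hat g(u')-2\ell_{j-2}\ge g(y_0)-2\ell_{j-2}.$$
So every node of $W(w,j-2)\subseteq W(x,j)$ has smaller $g$ than every sample. This proves (7).

*Step 3: counting calls.* Give each call an address $(c_1,\dots,c_i)$, which lists the child numbers along the path from the top call. Let $W_0\supseteq\dots\supseteq W_i\ne\emptyset$ be the sets along this path.

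If $c_p\ne1$ and $p<i$, then $|W_{p-1}|/|W_{p+1}|\ge m$ by (7). Multiply these inequalities. Each consecutive ratio appears at most twice, so the product is at most $n^2$. An address therefore has at most $I=1+2\log n/\log m$ entries different from 1. The number of calls is at most
$$(k+1)(1+80bk)^{I}=\exp\!\big(O(\sqrt{\log n\log\log n})\big).\tag{8}$$

Thus at most $n^{O(1)}z$ operations occur up to the first failure. For large $C$, the total failure probability, including that of the initial event, is at most $\delta$.

Suppose nothing fails. The top call cannot return, because $\rho\le2n+2z<\ell_k$. Since the execution is finite, it ends at a lookup that identifies $s$. Each call asks $O(\gamma^{-2}\Delta^2b^4mz^2)$ questions outside its children. Multiplying by (8) proves the theorem. ∎

### E. Proof of Proposition 3

Give each pair of nodes a Poisson clock with its transmission rate. When a clock rings and exactly one end is infected, that end infects the other.

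The *isolated process* on a block $S$ starts at a uniform node of $S$ and uses only the clocks inside $S$. Let $F_S$ be the time at which it fills $S$. Its *history* $H_S$ consists of its source and all rings up to time $F_S$.

The *bridge* of a block of level $j\ge1$ is the superposition of the clocks joining its two halves. Its rate is $\Lambda_j=4^{j-1}256^{k-j}$, so $\Lambda_{j+1}=\Lambda_j/64$. From any nonempty infected set, the clocks inside such a block fill it in expected time at most
$$2/\Lambda_j.\tag{9}$$
This follows by induction: fill one half, wait for the bridge to ring, and fill the other half.

*Step 1: hints.* By induction on the level, we construct a function $O_S$ of $H_S$ that determines $F_S$, together with a number $\psi_S\in(0,1]$ determined by $O_S$. We call $O_S$ the *hint*. Every strategy for the isolated process, even one that is told the hint, will satisfy
$$\mathbb P[\text{the source is asked}\mid O_S]\le\psi_S\,\mathbb E[\text{number of questions}\mid O_S].\tag{10}$$
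At level 0, take the empty hint and $\psi_S=1$.

Let $S$ have level $j\ge1$. Let $S_0\subset\dots\subset S_j=S$ be the blocks containing the source, and call the bridge of $S_l$ *bridge $l$*. All isolated processes on these blocks use the same source and clocks.

An index $i<j$ is *quiet* if none of the bridges $i+1,\dots,j$ rings by time $F_{S_i}$. In that case, the infected set at time $F_{S_i}$ is exactly $S_i$. Index 0 is always quiet. Call the history *clean* if $j-1$ is quiet and the other half of $S$ is filled by its own clocks between the first and second rings of bridge $j$.

*Histories that are not clean.* Let $i$ be the largest quiet index. Let $\omega$ list the rings in $(F_{S_i},F_S]$, with times measured from $F_{S_i}$. Set
$$O_S=(S_i,O_{S_i},\omega),\qquad\psi_S=\psi_{S_i}.$$

Given $S_i$ and $H_{S_i}$, a fixed index $i$ is quiet with probability $\exp(-F_{S_i}\sum_{l=i+1}^j\Lambda_l)$. This depends on $H_{S_i}$ only through $O_{S_i}$. Given that $i$ is quiet, the Markov property makes $\omega$ independent of $H_{S_i}$. Moreover, $S_i$ and $\omega$ determine whether $i$ is the largest quiet index, whether the history is clean, and all answers outside $S_i$.

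So, given $O_S$, the history $H_{S_i}$ has its isolated law conditioned on $O_{S_i}$, and questions outside $S_i$ reveal nothing. Inequality (10) is inherited from $S_i$.

*Clean histories.* Name the halves $A,A'$ in lexicographic order. The *root* of a half is its first infected node. Let $H_A,H_{A'}$ be the histories of the halves, each timed from the infection of its root. Let $\xi$ be the half infected first. Let $X$ be the wait between its filling and the first ring of bridge $j$, and let $u\in\xi$ be the node that then transmits.

The pair that rings is uniform. On the clean event, the joint law is therefore
$$\tfrac12\;\mathbb P(dH_A)\,\mathbb P(dH_{A'})\;\Lambda_je^{-\Lambda_j(F_A+X+F_{A'})}\,dX\;\mathrm{Unif}_\xi(du).\tag{11}$$
Set
$$O_S=(O_A,O_{A'},X),\qquad\psi_S=\tfrac23\max\{\psi_A,\psi_{A'}\}.$$
By (11), given this hint, $\xi$ is a fair coin. The two histories are independent of each other and of $(\xi,u)$, and each has its isolated law conditioned on its own hint.

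A strategy on $S$ induces a strategy on $A$, by simulating $H_{A'}$, $\xi$ and $u$. The same holds for $A'$. By (10) for the halves,
$$\mathbb E[\text{number of distinct roots asked}\mid O_S]\le\max\{\psi_A,\psi_{A'}\}\,\mathbb E[\text{number of questions}\mid O_S].$$

Let $p$ be the conditional probability that some root is asked. Answers of other nodes do not depend on $\xi$. So the first root asked is the source with probability exactly $p/2$. Let $p'\le p/2$ be the probability that the first root asked is not the source and the source is asked later. Then
$$\mathbb P[\text{the source is asked}\mid O_S]=\frac p2+p'\le\frac23(p+p').$$
Since $p+p'$ is at most the expected number of distinct roots asked, (10) follows.

*Step 2: the size of $\psi$.* Let $M_j=\mathbb E[\psi_S^6]$ for a block of level $j$. We bound three contributions.

First, by (11), the marginal of $(H_A,H_{A'})$ on clean histories is dominated by the product law. These histories contribute at most $2(2/3)^6M_{j-1}$.

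Second, condition on $H_{S_{j-1}}$ and on $j-1$ being quiet. By (9), the history fails to be clean with probability at most $2\Lambda_j/\Lambda_{j-1}=1/32$. For $j=1$ it is always clean. This case contributes at most $M_{j-1}/32$.

Third, fix $i\le j-2$, and condition on $H_{S_i}$ and on $i$ being quiet. We claim that
$$\mathbb P[\text{none of }i+1,\dots,j-1\text{ is quiet}]\le(3/64)^{j-1-i}.\tag{12}$$

Call $l\in\{i+1,\dots,j\}$ a *record* if bridge $l$ rings before all of the bridges $l+1,\dots,j$. List the records as $l_1<\dots<l_q=j$. The first record equals $l$ with probability at most $\Lambda_l/\Lambda_{i+1}=64^{-(l-i-1)}$.

Now stop at the first ring of a record bridge $l<j$. If $l$ is not quiet and the next record is $l'$, then bridge $l'$ must ring before the clocks inside $S_l$ finish filling it. By (9), this has conditional probability at most $2\Lambda_{l'}/\Lambda_l=2\cdot64^{-(l'-l)}$.

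So a given list of $q$ records occurs together with the event in (12) with probability at most $2^{q-1}64^{-(j-1-i)}$. Summing over the subsets of $\{i+1,\dots,j-1\}$ proves (12).

Combining the three contributions,
$$M_j\le\Big(2\big(\tfrac23\big)^6+\tfrac1{32}\Big)M_{j-1}+\sum_{t=1}^{j-1}\big(\tfrac3{64}\big)^tM_{j-1-t}.$$
We have $M_0=1$ and $2(2/3)^6+1/32+3/29<1/2$. Induction gives $M_j\le2^{-j}$. By Jensen's inequality, $\mathbb E\psi_S\le2^{-k/6}$ at level $k$. Averaging (10) completes the proof. ∎

*Remark.* If the ratio 64 is replaced by a ratio tending to infinity, all blocks are clean with probability tending to one, and $\psi_S=(2/3)^k$. With arbitrary known rates, $\Omega(n^{\log_2(3/2)})$ truthful answers can therefore be necessary on $n=2^k$ nodes.

### F. Proof of Theorem 3

Let $k=\lfloor\frac1{14}\log_2\Delta\rfloor$ and $M=2^{13k}$. Replace each node of $\mathcal H_k$ by a clique of size $M$. If two nodes transmit at rate $w$, join their cliques by $w$ *links*. Each clique meets at most $2^{9k}<M$ links, so all links can be chosen with distinct endpoints. There are at most $2^{10k}$ links in total.

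This *core* has $2^{14k}<n$ nodes. Attach the remaining nodes as a pendant path at a core node with no link. The maximum degree is at most $M\le\Delta$. Choose the source uniformly in the core. The path does not affect the spread in the core, and its answers are known in advance.

Use unit-rate Poisson clocks on all edges. The link clocks drive a copy of the process on $\mathcal H_k$. Define an *idealized* spread as follows. When that process reaches a clique, the rumor spreads inside the clique from its point of entry, using only the clique's own clocks.

The idealized and true spreads coincide unless a link rings while some clique is partly infected. A clique fills in expected time
$$\sum_{i=1}^{M-1}\frac1{i(M-i)}\le\frac{2(1+\log M)}M.$$
So the two spreads differ with probability at most $2^k\cdot2^{10k}\cdot2(1+\log M)/M\le21k4^{-k}$.

A question about the idealized spread can be simulated with one question in $\mathcal H_k$. Ask for the parent of the clique concerned. If this is the first question in that clique, choose its entry link uniformly among the links from the parent clique, or choose a uniform source if it is the source clique. Then generate its internal spread independently and keep it for later questions.

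A correct final guess identifies the source clique, and we count that guess as one more question. By Proposition 3, an algorithm with budget $K$ succeeds with probability at most
$$(K+1)2^{-k/6}+21k4^{-k}.$$
Success probability $1/2$ therefore requires $K=\Omega(2^{k/6})=\Omega(\Delta^{1/84})$. ∎

## VI. Conclusion

Under SI spreading, direction questions measure differences of infection times, so a detector need not walk along the chain of transmissions. This gives an optimal logarithmic budget on doubling graphs and a subpolynomial budget on all graphs of subpolynomial degree. Nested dense communities show that the degree condition cannot be removed.

We have not determined the exact exponent of $\Delta$, or the true size of the subpolynomial factor in Theorem 2. Our constants are not optimized. Lemma 1 relies on exponential delays, and other delay distributions would need a different argument.

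## Appendix

### A. Proof of Lemma 1

For an oriented edge $uv$, let $X_{uv}(t)$ indicate that $u$ has infected $v$ by time $t$. This counting process has intensity one while $u$ is infected and $v$ is healthy, and zero otherwise. Its compensator is
$$L_{uv}(t)=\big(\min\{T(s,v),t\}-\min\{T(s,u),t\}\big)^+ .$$
Put $c_{uv}=\beta$ on the forward orientations of the edges of $P$, and $c_{uv}=-\beta$ on the backward ones. No two infections are simultaneous. Hence
$$Z_t=\prod_{uv}(1+c_{uv})^{X_{uv}(t)}\,e^{-c_{uv}L_{uv}(t)}$$
is the stochastic exponential of the martingale $\sum c_{uv}(X_{uv}-L_{uv})$. It is a nonnegative supermartingale with $Z_0=1$. So $\sup_tZ_t\le e^z$ with probability at least $1-e^{-z}$.

At time $\theta$, the compensators telescope:
$$\sum_{uv} c_{uv}L_{uv}(\theta)=\beta\big(f(v_h)-f(v_0)\big).$$
At most $h$ of the indicators equal one, and $\log(1+c)\ge c-c^2$ for $|c|\le1/2$. Therefore
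$$\log Z_\theta\ge\beta\big(J(P)-f(v_h)+f(v_0)\big)-\beta^2h .$$
This gives one tail. Reversing $P$ gives the other. ∎

### B. Proof of Lemma 2

(a) The delay $\tau$ of a fixed path with $h$ edges satisfies $\mathbb Ee^{\tau/2}=2^h\le e^h$. Apply Markov's inequality to a shortest path.

(b) There are at most $\Delta^h$ self-avoiding paths with $h$ edges from $x$. Each has delay at most $t$ with probability at most $t^h/h!\le(et/h)^h$. For $t=h/(8\Delta)$, the union bound is $(e/8)^h\le e^{-h}$. Sum over $h>z$.

(c) Let $\phi(A)$ be the expected time to infect $y$ when the infected set is $A$. Suppose $y\notin A$. For $v\notin A$ with $r_v\ge1$ neighbors in $A$, put $\delta_v=\phi(A)-\phi(A\cup\{v\})$. An edge of mean delay one joins $A$ to $v$, so $0\le\delta_v\le1$. The first-step equation for $\phi$ is $\sum_vr_v\delta_v=1$.

For $u\in[0,1]$ we have $e^{-u}-1\le-u/2$ and $e^u-1\le2u$. Let $A_t$ be the infected set started from $x$. It follows that $e^{\phi(A_t)+t/2}$ and $e^{-\phi(A_t)-2t}$ are supermartingales until $y$ is infected. Optional stopping gives
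$$\mathbb Ee^{T(x,y)/2}\le e^{\phi(\{x\})},\qquad\mathbb Ee^{-2\rho(x,y)}\le e^{-\phi(\{x\})}.$$
By independence, $\mathbb Ee^{T(x,y)/2-2\rho(x,y)}\le1$. Markov's inequality completes the proof. ∎
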